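# On the existence of optimally-adaptive estimators of even $\mathbb L_p$-norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $\|f\|_p$, where $p$ is a fixed even integer, in the univariate white Gaussian noise model. For $p=2$ no estimator attains the minimax rate on all Hölder classes of smoothness $\beta\le b$. We prove that such an estimator exists for every even $p\ge4$. More generally, we consider an arbitrary collection of Nikolskii classes with $\mathbb L_r$-smoothness $(1/r-1/p)_+<\beta\le b$. We give a necessary and sufficient condition for the existence of an optimally-adaptive estimator, and find the exact order of the price for adaptation when the condition fails.

## 1. Introduction.

Let $W$ be the white noise on $[0,1]$, and suppose that we observe
$$X_n(g)=\int_0^1 f(t)g(t)\,dt+n^{-1/2}\int_0^1 g(t)\,W(dt),\qquad g\in\mathbb L_2[0,1].\tag{1.1}$$
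Throughout, $p\ge2$ is an **even integer**, and the numbers $q\ge1$, $b>0$ are fixed. The target is $G(f)=\|f\|_p$. The risk of an estimator $\tilde G$, its maximal risk on a set $\mathbb F$, and the minimax risk are
$$\mathcal R_n[\tilde G;f]=\big(\mathbb E_f|\tilde G-G(f)|^q\big)^{1/q},\quad \mathcal R_n[\tilde G;\mathbb F]=\sup_{f\in\mathbb F}\mathcal R_n[\tilde G;f],\quad \phi_n(\mathbb F)=\inf_{\tilde G}\mathcal R_n[\tilde G;\mathbb F].$$

### 1.1. Scales of functional classes.

Let $\Delta_u^k$ be the difference operator of order $k$ with step $u$, and put $k_\beta=\lfloor\beta\rfloor+1$.

**Definition 1.** For $\vartheta=(\beta,r,L)$, the Nikolskii class $\mathbb F_\vartheta$ consists of the restrictions to $[0,1]$ of functions $f:\mathbb R\to\mathbb R$ satisfying
$$\|f\|_{\mathbb L_r(\mathbb R)}\le L,\qquad \|\Delta_u^{k_\beta}f\|_{\mathbb L_r(\mathbb R)}\le L|u|^\beta,\quad\forall u\in\mathbb R.$$

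The value $r=\infty$ gives the Hölder classes. We consider parameters from
$$\overline\Theta=\big\{(\beta,r,L):\ 1\le r\le\infty,\ (1/r-1/p)_+<\beta\le b,\ L>0\big\}.$$
Each of the corresponding classes is bounded in $\mathbb L_p[0,1]$. An estimator $\widehat G_n$ is *optimally-adaptive* over $\Theta\subseteq\overline\Theta$ if
$$\limsup_{n\to\infty}\phi_n^{-1}(\mathbb F_\vartheta)\,\mathcal R_n[\widehat G_n;\mathbb F_\vartheta]<\infty,\qquad\forall\vartheta\in\Theta.$$

### 1.2. The question and earlier work.

Lepski [14, Section 2.2] asks for necessary and sufficient conditions under which optimally-adaptive estimators exist. His Example 2 contrasts two functionals on the Hölder scale: such an estimator exists for $\|f\|_\infty$, see [13], but not for $\|f\|_2$, see [3], [9]. We study what happens at the even exponents in between.

The minimax rate for even $p$ was found by Lepski, Nemirovski and Spokoiny [15] on Hölder classes, and extended to $r\ge p$ by Han, Jiao and Mukherjee [11]. The latter paper is the closest to ours. It proves that adaptation is free for non-even $p$ when $p\le r<\infty$, and states that a penalty is needed for even $p$. The argument outlined there concerns $r=p$ and gives a power of $\ln\ln n$. The exact penalty is posed as an open problem in [11, Section 4]. For the density model, minimax results are given in [10], and adaptive results for $p=2$ in [5].

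These works suggest that all even exponents behave like $p=2$. This is not so: if $p\ge4$, the penalty disappears as soon as $r>p$, and in particular on the Hölder scale. We also find the penalty at $r=p$, treat $r<p$, and answer Lepski's question for even norms and every $\Theta\subseteq\overline\Theta$.

## 2. Main results.

Put $\bar r=r\wedge p$ and $\tau=\bar r(2\beta+1)$. We call $\vartheta\in\overline\Theta$

- *regular* if $2<p<r$;
- *sparse* if $\tau\le p$;
- *critical* otherwise.

For $p=2$ all parameters are critical. For $p\ge4$ the critical zone is $p/(2\beta+1)<r\le p$. Define
$$\alpha(\vartheta)=\begin{cases}\dfrac{2\beta-1/\bar r+1/p}{4\beta+2-2/\bar r},&\tau>p,\\[3mm]\dfrac{\beta-1/r+1/p}{2\beta+1-2/r},&\tau\le p,\end{cases}\qquad
\varphi_n(\vartheta)=\begin{cases}n^{-\alpha(\vartheta)},&\tau>p,\\ (\ln n/n)^{\alpha(\vartheta)}(\ln n)^{1/p},&\tau=p,\\ (\ln n/n)^{\alpha(\vartheta)},&\tau<p.\end{cases}$$
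Finally, let
$$\lambda(\vartheta)=\frac{\tau-p}{2p(\tau-1)}>0\ \text{ if $\vartheta$ is critical},\qquad \lambda(\vartheta)=0\ \text{ otherwise}.$$

**Theorem 1.** *For any $\vartheta\in\overline\Theta$ one has $\phi_n(\mathbb F_\vartheta)\asymp\varphi_n(\vartheta)$ as $n\to\infty$.*

**Theorem 2.** *Let $\emptyset\ne\Theta\subseteq\overline\Theta$ and $\alpha^*=\sup_{\vartheta\in\Theta}\alpha(\vartheta)$. Put*
$$\psi_n(\vartheta)=\begin{cases}\varphi_n(\vartheta)(\ln n)^{\lambda(\vartheta)},&\alpha(\vartheta)<\alpha^*,\\ \varphi_n(\vartheta),&\alpha(\vartheta)=\alpha^*.\end{cases}$$
*There is an estimator $\widehat G_n$, depending only on $p,q,b,\alpha^*$, such that*
$$\limsup_{n\to\infty}\psi_n^{-1}(\vartheta)\,\mathcal R_n[\widehat G_n;\mathbb F_\vartheta]<\infty,\qquad\forall\vartheta\in\Theta.$$

**Theorem 3.** *Let $\vartheta\in\overline\Theta$ be critical and $\varepsilon\in(0,1]$. There is $c>0$ such that, for all large $n$ and every estimator $\tilde G$,*
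$$\mathcal R_n[\tilde G;0]\le n^{-\varepsilon}\varphi_n(\vartheta)\quad\Longrightarrow\quad\mathcal R_n[\tilde G;\mathbb F_\vartheta]\ge c\,\varphi_n(\vartheta)(\ln n)^{\lambda(\vartheta)}.$$

Every class contains $f=0$. Hence the premise of Theorem 3 holds, with some $\varepsilon$, for any estimator which is minimax up to a logarithmic factor on a class with a larger exponent $\alpha$. The three theorems therefore give the following criterion.

**Corollary 1.** *An optimally-adaptive estimator of the even norm $\|f\|_p$ over $\Theta\subseteq\overline\Theta$ exists if and only if every critical element of $\Theta$ maximizes $\alpha(\cdot)$ on $\Theta$.*

**Example 1.** Take the Hölder scale $r=\infty$, $\beta\in(0,b]$, $L>0$. For $p=4,6,\dots$ a single estimator attains the minimax rate $n^{-\beta/(2\beta+1-1/p)}$ on every class. Thus $p=2$ is the only even exponent for which optimal adaptation fails on this scale.

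**Example 2.** Take $r=p$, $\beta\in(0,b]$, $L>0$. For $\beta<b$ the adaptive rate is
$$\big((\ln n)^{1/p}/n\big)^{\beta/(2\beta+1-1/p)}.$$
Together with the absence of a penalty for $r>p\ge4$, this answers the question of [11].

**Example 3.** Take $p=8$, $\beta\in[1,2]$ and a fixed $r$. An optimally-adaptive estimator exists exactly when $r\le8/5$ or $r>8$. So existence is not monotone in $r$.

We add three comments.

1) Theorem 1 is known for $r\ge p$, see [11], [15]. For $p=2$ our rates correspond to those obtained for the quadratic functional in [2], [3], [9]. In the sparse zone $\varphi_n$ is the familiar rate for estimating $f$ itself, cf. [8]. The main new assertions concern adaptation for $p\ge4$.

2) The mechanism in the regular zone is the following. The $\mathbb L_2$-norm of the fine details of $f$ can be estimated polynomially more accurately than $\|f\|_p$. Their $\mathbb L_r$-norm is bounded by the definition of the class. If $2<p<r$, interpolation shows that details which are small in $\mathbb L_2$ are negligible in $\mathbb L_p$. After discarding them, the stochastic error is so small that estimators can be compared without a logarithmic threshold.

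3) The constants depend on $\vartheta$, and no uniformity as $r\downarrow p$ is claimed. Non-even exponents and multivariate signals are not considered.

## 3. Selection rule and oracle inequality.

In this section $C,C_0,C_1,\dots$ depend only on $p,q,b$, unless stated otherwise. For a random variable we write $\|\xi\|_{(t)}=(\mathbb E|\xi|^t)^{1/t}$.

We may assume that two independent copies $X_n,X_n'$ of (1.1) are available. Indeed, adding and subtracting a simulated noise produces two such copies with $n/2$ in place of $n$. To remove the randomization, truncate the final estimator at $n$ and take its conditional expectation given the original data. For $\|f\|_p\le n$ this does not increase the risk.

### 3.1. Estimators associated with a partition.

A *partition* is a finite partition of $[0,1)$ into dyadic intervals, called cells. Let $\mathcal D_l$ be the partition into intervals of length $2^{-l}$, and let $\mathcal T\vee\mathcal T'$ be the coarsest common refinement of $\mathcal T$ and $\mathcal T'$.

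Put $\kappa=\lfloor b\rfloor+1$. Let $V_{\mathcal T}$ be the space of functions which are polynomials of degree less than $\kappa$ on each cell of $\mathcal T$. Denote by $P_{\mathcal T}$ the orthogonal projector onto it, and write $P_l=P_{\mathcal D_l}$. Let $h$ be the length of the shortest cell of $\mathcal T$. The equivalence of norms on polynomials gives, for $g\in V_{\mathcal T}$ and $1\le t\le t'\le\infty$,
$$\|g\|_{t'}\le Ch^{1/t'-1/t}\|g\|_t,\qquad \|f-P_{\mathcal T}f\|_t\le C_1\|f-g\|_t.\tag{3.1}$$
The Jackson inequality for piecewise polynomials [7, Chapter 12] gives
$$\|f-P_lf\|_r\le CL2^{-l\beta},\qquad f\in\mathbb F_\vartheta,\ l\ge0.\tag{3.2}$$

Set
$$u_l=n^{-1/2}2^{l(1/2-1/p)},\qquad s_l=2^{l/(2p)}u_l,$$
and note that $2^{1/4}\le s_{l+1}/s_l\le2^{1/2}$. Writing $u(I)=u_l$ for $I\in\mathcal D_l$, define for $y\ge1$
$$S(\mathcal T)=\Big(\sum_{I\in\mathcal T}u^{2p}(I)\Big)^{\frac1{2p}},\quad U(\mathcal T)=\max_{I\in\mathcal T}u(I),\quad \Psi_y(\mathcal T)=y^{\frac1{2p}}S(\mathcal T)+\sqrt y\,U(\mathcal T).$$
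Each cell of $\mathcal T\vee\mathcal T'$ belongs to $\mathcal T$ or to $\mathcal T'$, and $U(\mathcal D_l)\le S(\mathcal D_l)=s_l$. Hence
$$\Psi_y(\mathcal T\vee\mathcal T')\le\Psi_y(\mathcal T)+\Psi_y(\mathcal T'),\qquad\Psi_y(\mathcal D_l)\le2\sqrt y\,s_l.\tag{3.3}$$

Let $\hat f_{\mathcal T}=\sum_eX_n(e)e$, where $e$ runs over an orthonormal basis of $V_{\mathcal T}$, and let $v(x)$ be the variance of $\hat f_{\mathcal T}(x)$. Put $H_k(z,v)=\mathbb E(z+\mathrm i\sqrt v\,\xi)^k$, where $\xi\sim\mathcal N(0,1)$. Following [15], define
$$T_{\mathcal T}=\int_0^1H_p\big(\hat f_{\mathcal T}(x),v(x)\big)dx,\qquad\widehat G_{\mathcal T}=(T_{\mathcal T})_+^{1/p}.$$
Then $\mathbb E_fT_{\mathcal T}=\|P_{\mathcal T}f\|_p^p$.

**Lemma 1.** *For any partition $\mathcal T$, any $f\in\mathbb L_2[0,1]$ and any $t\ge2$,*
$$\big\|\widehat G_{\mathcal T}-\|P_{\mathcal T}f\|_p\big\|_{(t)}\le C\Psi_t(\mathcal T).$$

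*Proof.* We use the Maurey–Pisier inequality [16]: a locally Lipschitz function $F$ of a standard Gaussian vector satisfies
$$\|F-\mathbb EF\|_{(t)}\le C\sqrt t\,\big\||\nabla F|\big\|_{(t)},\qquad t\ge2,\tag{3.4}$$
with an absolute constant $C$.

Drop the index $\mathcal T$. Write $\hat f=g+\zeta$, where $g=Pf$, $\zeta=n^{-1/2}\sum_eZ_ee$ and $Z$ is standard Gaussian. Put $w=2p-2$. We have $\partial_zH_p=pH_{p-1}$ and $|H_{p-1}(z,v)|\le C(|z|+\sqrt v)^{p-1}$. By Bessel's inequality,
$$|\nabla_Z T|\le pn^{-1/2}\|H_{p-1}(\hat f,v)\|_2\le Cn^{-1/2}\big(\|g\|_w+\|\sqrt v\|_w+\|\zeta\|_w\big)^{p-1}.$$
On a cell $I$ we have $v\le C/(n|I|)$. This and (3.1) yield
$$n^{-1/2}\|\sqrt v\|_w^{p-1}\le CS^p,\qquad n^{-1/2}\|g\|_w^{p-1}\le CU\|g\|_p^{p-1}.$$
Moreover $\mathbb E\|\zeta\|_w\le C\|\sqrt v\|_w$, and by (3.1) the map $Z\mapsto\|\zeta\|_w$ has Lipschitz constant at most $Cn^{-1/2}h^{1/w-1/2}$. Applying (3.4) to this map, we get
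$$n^{-1/2}\big\|\|\zeta\|_w^{p-1}\big\|_{(t)}\le C\big(S^p+t^{(p-1)/2}U^p\big).$$
Now (3.4) applied to $T$ gives, with $\rho=\Psi_t(\mathcal T)$,
$$\big\|T-\|g\|_p^p\big\|_{(t)}\le C\big(\rho^p+\rho\|g\|_p^{p-1}\big).$$
It remains to use the inequality
$$|T_+^{1/p}-x|\le\rho+\frac{2\rho\,|T-x^p|}{\rho^p+\rho x^{p-1}},\qquad T\in\mathbb R,\ x\ge0,\ \rho>0.\tag{3.5}$$
To check it, bound the left hand side by $|T-x^p|/x^{p-1}$ if $x\ge\rho$, and by $|T-x^p|^{1/p}$ if $x<\rho$. ∎

### 3.2. Selection rule.

Note that $0<\alpha^*\le1/2$. Put
$$j_0=\min\{j\ge0:s_j\ge n^{-\alpha^*}\},\quad J=\lceil4\log_2n\rceil,\quad\mathcal J=\{j_0,\dots,J\},\quad y_j=j-j_0+1.$$
Then $s_{j_0}\asymp n^{-\alpha^*}$ and $s_J\ge\sqrt n$.

**Local refinement.** This step uses only $X_n'$. For a dyadic interval $I$, let $W_I$ be the space of functions supported on $I$ which are polynomials of degree less than $\kappa$ on each half of $I$ and are orthogonal to all polynomials of degree less than $\kappa$. Let $Y_I\in\mathbb R^\kappa$ have coordinates $\sqrt nX'_n(e)$, where $e$ runs over an orthonormal basis of $W_I$.

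Put $A=\sqrt{128pq}$. An interval $I\in\mathcal D_l$ is called *$k$-marked* if
$$0\le k\le l\le\ln^2n\quad\text{and}\quad|Y_I|>A\sqrt{l-k+1}.$$
Level-dependent thresholds of this form appear in [6] and [2].

Let $\mathcal S_k$, $0\le k\le\ln^2n$, be obtained from $\mathcal D_k$ by repeatedly halving every cell that contains a $k$-marked interval. Then $\mathcal S_{k+1}$ refines $\mathcal S_k$, and $W_I\subset V_{\mathcal S_k}$ for each $k$-marked $I$.

For $j\in\mathcal J$, let $\mathcal T_j$ be the finest $\mathcal S_k$ satisfying $\Psi_{y_j}(\mathcal S_k)\le s_j$. If there is none, put $\mathcal T_j=\mathcal D_0$. In both cases
$$\Psi_{y_j}(\mathcal T_j)\le3s_j.\tag{3.6}$$

**Removal of details.** If $p=2$, put $\widetilde G_j=\widehat G_{\mathcal T_j}$. If $p\ge4$, consider for integers $0\le m\le\frac14\sqrt{j-j_0}$ the partitions
$$\mathcal T_{j,m}=\mathcal T_j\vee\mathcal D_{j-m}.$$
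Let $d_{j,m}=\dim V_{\mathcal T_{j,0}}-\dim V_{\mathcal T_{j,m}}$, so that $d_{j,m}\le\kappa2^j$. Define
$$\hat\delta_{j,m}=\Big(\|\hat f_{\mathcal T_{j,0}}-\hat f_{\mathcal T_{j,m}}\|_2^2-d_{j,m}/n\Big)_+^{1/2},\qquad\hat m_j=\max\big\{m:\hat\delta_{j,m}\le2s_j2^{-m^2}\big\}.$$
The value $m=0$ always qualifies. Put $\widetilde G_j=\widehat G_{\mathcal T_{j,\hat m_j}}$.

**Comparison.** The last step is the ordered version of the rule in [14, Section 3.2]. With a constant $C_0$ specified below, let
$$\widehat R(i)=\max_{j\in\mathcal J,\,j\ge i}\big[|\widetilde G_j-\widetilde G_i|-C_0s_j\big]_+.$$
Let $\hat\jmath$ be the smallest minimizer of $\widehat R(i)+C_0s_i$ over $\mathcal J$. We set $\widehat G_n=\widetilde G_{\hat\jmath}$.

### 3.3. Oracle inequality.

In this subsection all expectations are conditional on $X'_n$, so the partitions $\mathcal T_j$ are fixed.

**Proposition 1.** *Let $f\in\mathbb L_p[0,1]$ and $j_*\in\mathcal J$ satisfy one of the following conditions:*

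**(a)** *$\|f-P_{\mathcal T_j}f\|_p\le s_{j_*}$ for all $j_*\le j\le J$;*

**(b)** *$2<p<r$ and $\|f-P_if\|_r\le s_{j_*}2^{b(j_*-i)}$ for all $0\le i\le j_*$.*

*Then $\|\widehat G_n-G(f)\|_{(q)}\le C's_{j_*}$, where $C'$ depends only on $p,q,b$ and, in case* **(b)**, *on $r$.*

*Proof.* Set
$$\xi=\max_{j\ge j_*}\big[|\widetilde G_j-G(f)|-C_0s_j\big]_+.$$

1) The triangle inequality gives $\widehat R(j_*)\le C_0s_{j_*}+2\xi$. Therefore
$$\widehat R(\hat\jmath)+C_0s_{\hat\jmath}\le2C_0s_{j_*}+2\xi.$$
If $\hat\jmath\ge j_*$, the error of $\widehat G_n$ is at most $C_0s_{\hat\jmath}+\xi$. Otherwise, comparison with $\widetilde G_{j_*}$ bounds it by $\widehat R(\hat\jmath)+2C_0s_{j_*}+\xi$. Thus
$$|\widehat G_n-G(f)|\le4C_0s_{j_*}+3\xi,$$
and it suffices to bound $\|\xi\|_{(q)}$. In steps 2)–5) we assume that $p\ge4$.

2) Fix $j\ge j_*$ and put
$$D=j-j_*,\qquad f_m=P_{\mathcal T_{j,m}}f,\qquad\delta_m=\|f_0-f_m\|_2.$$
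The statistic under the positive part in $\hat\delta_{j,m}$ is the sum of $\delta_m^2$, a $\mathcal N(0,4\delta_m^2/n)$ variable, and a centered $\chi^2_{d_{j,m}}$ variable divided by $n$. Apply (3.5) with exponent $2$ and $\rho=2^{j/4}n^{-1/2}$. Since $p\ge4$, we get for every $t\ge2$
$$\|\hat\delta_{j,m}-\delta_m\|_{(t)}\le C(t)2^{j/4}n^{-1/2}\le C(t)s_j2^{-j/8}.$$
Hence the event $\mathcal E_j=\{\max_m|\hat\delta_{j,m}-\delta_m|\le s_j2^{-j/16}\}$ satisfies
$$\mathbb P(\mathcal E_j^c)\le C(t)(j+1)2^{-tj/16}.$$
By Lemma 1, (3.1), (3.3) and (3.6), under either condition
$$\|\widetilde G_j-G(f)\|_{(2q)}\le C(j+1)s_j+C2^{bj}s_{j_*}\le C2^{(b+1)j}s_{j_*}.$$
Taking $t$ large and using the Cauchy–Schwarz inequality, we obtain
$$\sum_{j\ge j_*}\mathbb E\,|\widetilde G_j-G(f)|^q1_{\mathcal E_j^c}\le Cs_{j_*}^q.\tag{3.7}$$

3) We bound the bias on $\mathcal E_j$. Under either condition, (3.1) implies
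$$\delta_m\le\|f-f_m\|_p\le C_1s_{j_*}\qquad\text{for }m\le D.\tag{3.8}$$
Under **(a)** this holds for all $m$.

Suppose that **(b)** holds and $m=\hat m_j>D$. Since $m^2\le j/16$, we have on $\mathcal E_j$
$$\|f_0-f_m\|_2\le3s_j2^{-m^2}\le3s_{j_*}2^{m-m^2}.$$
Both $\mathcal T_{j,0}$ and $\mathcal T_{j,m}$ refine $\mathcal D_{j-m}$. So (3.1) and **(b)** give
$$\|f_0-f_m\|_r\le Cs_{j_*}2^{bm}.$$
Define $\theta\in(0,1)$ by $1/p=\theta/2+(1-\theta)/r$. By Hölder's inequality,
$$\|f_0-f_m\|_p\le Cs_{j_*}2^{(b+1)m-\theta m^2}\le C's_{j_*}.$$
Combining this with (3.8) for $m=0$, we conclude that in all cases
$$\|f-f_{\hat m_j}\|_p\le C's_{j_*}\quad\text{on }\mathcal E_j.\tag{3.9}$$

4) Next we show that many levels are removed when $D$ is large. Let $m=\lfloor\sqrt D/4\rfloor$. If $2^{3D/16}\ge C_1$, then (3.8) gives
$$\delta_m\le C_1s_j2^{-D/4}\le s_j2^{-m^2},$$
so $m$ qualifies on $\mathcal E_j$. Consequently, for all $D\ge0$,
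$$\hat m_j\ge\sqrt D/4-C_2\quad\text{on }\mathcal E_j.\tag{3.10}$$

5) Put $Z_{j,m}=|\widehat G_{\mathcal T_{j,m}}-\|f_m\|_p|$. Let $m\ge\sqrt D/4-C_2$ and $t=(q+1)(D+m+1)$. Then $t\le2(q+1)y_j$ and $\sqrt t\,2^{-m/4}\le C$. By Lemma 1, (3.3) and (3.6),
$$\|Z_{j,m}\|_{(t)}\le C\big(\Psi_t(\mathcal T_j)+\sqrt t\,s_{j-m}\big)\le C_3s_j.$$
Choose $C_0=2C_3$; this constant does not depend on $r$. Then
$$\mathbb E[Z_{j,m}-C_0s_j]_+^q\le\frac{\mathbb EZ_{j,m}^t}{(C_0s_j)^{t-q}}\le(C_0s_j)^q2^{-t}\le(C_0s_{j_*})^q2^{-D-m}.$$
These bounds are summable over $D$ and $m$. Together with (3.7), (3.9) and (3.10), they give $\|\xi\|_{(q)}\le C's_{j_*}$.

6) If $p=2$, only **(a)** can hold, and it bounds the bias directly. Lemma 1 and (3.6) allow us to repeat step 5) for $\mathcal T_j$ with $t=(q+1)(D+1)$. ∎

## 4. Proof of Theorem 2.

From now on constants may also depend on $\vartheta$, and $n$ is large enough. All bounds are uniform in $f\in\mathbb F_\vartheta$. Note that $s_{j_0}\le C\varphi_n(\vartheta)$ for $\vartheta\in\Theta$.

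### 4.1. Regular parameters.

Let $j_*$ be the smallest $j\in\mathcal J$ such that $CL2^{-j\beta}\le s_j$, with $C$ from (3.2). Then **(b)** holds, and
$$s_{j_*}\le Cs_{j_0}+Cn^{-\beta/(2\beta+1-1/p)}\le C\varphi_n(\vartheta).$$
Proposition 1 gives the assertion.

### 4.2. Accuracy of the partitions $\mathcal S_k$.

Let $\vartheta$ be critical or sparse. We may assume that $r\le p$, since for $p=2<r$ inequality (3.2) also holds with $2$ in place of $r$.

Fix $y\in[1,\ln n]$. Put $\nu=\beta+1/2-1/r>0$, $N_l=(\sqrt n\,2^{-\nu l})^r$ and
$$k=\min\{l:N_l^2\le2^ly\},\qquad K=\min\{l:N_l\le(\ln n)^{r/2}\}.$$
Since $2r\nu=\tau-2$, we have
$$2^k\asymp(n^r/y)^{1/(\tau-1)},\qquad 2^K\asymp(n/\ln n)^{r/(\tau-2)}.$$
In particular $k\asymp K-k\asymp\ln n$. For $l\ge k$ set
$$a_l=\sqrt{l-k+1},\qquad\omega_l^p=u_l^pN_la_l^{p-r}=n^{\frac{r-p}2}2^{\frac{l(p-\tau)}2}a_l^{p-r},\qquad\Omega^p=\sum_{l=k}^K\omega_l^p.$$
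Then
$$\omega_k\asymp y^{1/(2p)}s_k,\qquad\omega_K\asymp\sqrt{\ln n}\,u_K.\tag{4.1}$$
The quantity $\Omega$ is of order $\omega_k$ if $\tau>p$, of order $(\ln n)^{1/p}\omega_K$ if $\tau=p$, and of order $\omega_K$ if $\tau<p$. Substituting $2^k$ and $2^K$, we find in each case, uniformly in $y$,
$$\Omega\asymp\varphi_n(\vartheta)y^{\lambda(\vartheta)}.\tag{4.2}$$

**Lemma 2.** *For $f\in\mathbb F_\vartheta$ and $y,k$ as above,*
$$\big\|\,\|f-P_{\mathcal S_k}f\|_p+\Psi_y(\mathcal S_k)\big\|_{(2q)}\le C\Omega.$$

*Proof.* Let $f_I$ be the projection of $f$ onto $W_I$, and let $\mu_I=\sqrt n\|f_I\|_2=|\mathbb EY_I|$. For $\mathcal A\subseteq\mathcal D_l$ and $1\le t<\infty$,
$$\Big\|\sum_{I\in\mathcal A}f_I\Big\|_t\asymp n^{-1/2}2^{l(1/2-1/t)}\Big(\sum_{I\in\mathcal A}\mu_I^t\Big)^{1/t}.$$
Since $\sum_{I\in\mathcal D_l}f_I=P_{l+1}f-P_lf$, inequality (3.2) yields the first of the bounds
$$\sum_{I\in\mathcal D_l}\mu_I^r\le CN_l,\qquad\mathbb P(|Y_I-\mathbb EY_I|\ge x)\le Ce^{-x^2/4}.\tag{4.3}$$
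The second is the usual Gaussian tail bound.

1) *Approximation error.* If $r=p$, then (3.1) and (3.2) bound the error by $C2^{-k\beta}=C\omega_k$.

Let $r<p$, and let $e_l$ be the sum of $f_I$ over those $I\in\mathcal D_l$ which are not $k$-marked. By (3.1), the error is at most $C\|\sum_{l\ge k}e_l\|_p$. Since $\beta>1/r-1/p$,
$$\sum_{l>K}\|e_l\|_p\le C\sum_{l>K}u_lN_l^{1/r}\le C\omega_K.$$

Let $k\le l\le K$, and fix $t\in[r,\infty)$ and $Q\ge1$. An interval with $\mu_I\ge2Aa_l$ is unmarked with probability at most $Ce^{-\mu_I^2/16}$. By Minkowski's inequality and (4.3),
$$\Big\|\sum_{I\in\mathcal D_l}\mu_I^t1_{\{I\text{ unmarked}\}}\Big\|_{(Q)}\le Ca_l^{t-r}N_l.$$
With $\pi_l=2^{-l}N_la_l^{-r}$, this gives
$$\big\|\|e_l\|_t\big\|_{(Q)}\le C\omega_l\pi_l^{1/t-1/p},\qquad\pi_{l+1}\le\pi_l/2.$$

Fix $0<\eta<\min(1/p,1/r-1/p)$. For $l_1\le\dots\le l_p$, apply Hölder's inequality to $\int|e_{l_1}\cdots e_{l_p}|$ with reciprocal exponents $1/p-\eta,1/p,\dots,1/p,1/p+\eta$. Applying Hölder's inequality also to the expectation, we obtain
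$$\Big\|\,\Big\|\sum_{l=k}^Ke_l\Big\|_p^p\Big\|_{(2q)}\le C\sum_{k\le l_1\le\dots\le l_p\le K}\omega_{l_1}\cdots\omega_{l_p}2^{-\eta(l_p-l_1)}\le C\Omega^p.$$
The last step uses $\omega_{l_1}\cdots\omega_{l_p}\le\sum_i\omega_{l_i}^p$.

2) *Size of the partition.* Every cell of $\mathcal S_k$ outside $\mathcal D_k$ is a half of a dyadic interval of level at least $k$ that contains a marked interval. So a marked interval of level $l$ accounts for at most $2a_l^2$ cells, all of level at most $l+1$. Writing $l$ for the level of $I$, we get
$$S^{2p}(\mathcal S_k)\le s_k^{2p}+C\sum_{I\text{ marked}}a_l^2u_l^{2p},\qquad U(\mathcal S_k)\le u_k+C\max_{I\text{ marked}}u_l.$$
Call $I$ *strong* if $\mu_I>Aa_l/2$, and *noisy* if $|Y_I-\mathbb EY_I|>Aa_l/2$. Every marked interval is strong or noisy.

By (4.3), there are at most $CN_la_l^{-r}$ strong intervals of level $l$. Since $a_K^2\asymp\ln n$, there are none for $l>K+C$. Thus strong intervals contribute at most $Cu_K$ to $U$. Their contribution to $S^{2p}$ is at most
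$$Cu_K^p\sum_{k\le l\le K+C}u_l^pN_la_l^{2-r}\le Cu_K^p\Omega^p.$$
By (4.1) and $y\le\ln n\le(\ln n)^{p/2}$, they contribute at most $C\Omega$ to $\Psi_y$.

An interval is noisy with probability at most $Ce^{-8pqa_l^2}$. Hence the contribution of noisy intervals to $S^{2p}$ has $\|\cdot\|_{(2q)}$-norm at most
$$C\sum_{l\ge k}a_l^2s_l^{2p}e^{-4pa_l^2}\le Cs_k^{2p}.$$
For their contribution to $U$, use the union bound at each level and $(1\wedge x)^{1/(2q)}\le x^{1/(8pq)}$. Its norm is then at most
$$C\sum_{l\ge k}u_l2^{l/(8pq)}e^{-a_l^2}\le Cs_k2^{-k/(4p)}.$$
The same bound holds for $u_k$, and $\sqrt y\,2^{-k/(4p)}\le1$. So all remaining terms contribute at most $Cy^{1/(2p)}s_k\le C\Omega$. ∎

### 4.3. Critical and sparse parameters.

Condition **(a)** holds with $j_*=J$, because $s_J\ge\sqrt n$ and $\mathbb F_\vartheta$ is bounded in $\mathbb L_p$. Let $j_*$ be the smallest index for which it holds. This index is a function of $X'_n$.

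If $j_*>j_0$, then $\|f-P_{\mathcal T_j}f\|_p>s_{j_*-1}$ for some $j\ge j_*-1$. There are two possibilities.

- The partition $\mathcal T_j$ refines $\mathcal S_k$. Then $s_{j_*}\le C\|f-P_{\mathcal S_k}f\|_p$ by (3.1).
- It does not. Then $s_j<\Psi_{y_j}(\mathcal S_k)$. Since $y_j\le C\ln n$, we get $s_j\le C\Psi_{\ln n}(\mathcal S_k)$. Since also $y_j\le Cs_j/s_{j_0}$, we get $s_j\le C\Psi_1^2(\mathcal S_k)/s_{j_0}$.

Therefore
$$s_{j_*}\le C\Big[s_{j_0}+\|f-P_{\mathcal S_k}f\|_p+\min\big\{\Psi_{\ln n}(\mathcal S_k),\ \Psi_1^2(\mathcal S_k)/s_{j_0}\big\}\Big].$$
By Proposition 1, the risk is at most $C\|s_{j_*}\|_{(q)}$.

Lemma 2 with $y=\ln n$, the first term of the minimum, and (4.2) bound the risk by $C\varphi_n(\vartheta)(\ln n)^{\lambda(\vartheta)}$. If $\vartheta$ is critical and $\alpha(\vartheta)=\alpha^*$, then $s_{j_0}\asymp\varphi_n(\vartheta)$. In this case Lemma 2 with $y=1$ and the second term give $C\varphi_n(\vartheta)$. ∎

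Taking $\Theta=\{\vartheta\}$ yields the upper bound in Theorem 1.

## 5. Lower bounds.

### 5.1. Construction of the priors.

Fix an infinitely differentiable function $\Lambda$ supported in $(0,1)$, with $\|\Lambda\|_2=1$. For $z\in\mathbb R^{2^l}$ put
$$f_z(x)=(2^l/n)^{1/2}\sum_{i=1}^{2^l}z_i\Lambda(2^lx-i+1).$$
Under $f_z$ the experiment reduces to observing $\mathcal N(z,\mathrm{Id})$. Writing $|z|_t$ for the $\ell_t$-norm, we have
$$\|f_z\|_t=\|\Lambda\|_tn^{-1/2}2^{l(1/2-1/t)}|z|_t,\qquad\|\Delta_u^{k_\beta}f_z\|_{\mathbb L_r(\mathbb R)}\le C\|f_z\|_r\,(1\wedge2^l|u|)^{k_\beta}.$$
Since $k_\beta>\beta$, there is $c_0\in(0,1]$ such that any sum of these functions over distinct levels belongs to $\mathbb F_\vartheta$, provided that at each level
$$|z|_r\le c_0\sqrt n\,2^{-l(\beta+1/2-1/r)}.\tag{5.1}$$

We use priors of a kind standard in signal detection [12]. Choose $M$ disjoint groups of $B$ coordinates. Independently in each group, put the value $\pm a$, with a random sign, at a uniformly chosen position. All other coordinates are zero. Then $|z|_t=aM^{1/t}$. The likelihood ratio $\mathcal L$ of the mixture with respect to $f=0$ satisfies
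$$\Gamma:=\mathbb E_0\mathcal L^2=\Big(1+\frac{\cosh(a^2)-1}B\Big)^M.\tag{5.2}$$
In particular $\Gamma\le\exp(Ma^4/B)$ if $a\le1$.

The following argument is a form of the constrained risk inequality [1], [9]. Suppose that a prior is supported on $\mathbb F_\vartheta\cap\{\|f\|_p=\rho\}$. By the Cauchy–Schwarz and Markov inequalities, the mixture gives the event $\{|\tilde G|>\rho/2\}$ probability at most $(2\Gamma\mathcal R_n[\tilde G;0]/\rho)^{1/2}$. Hence
$$\mathcal R_n[\tilde G;0]\le\frac\rho{8\Gamma}\quad\Longrightarrow\quad\mathcal R_n[\tilde G;\mathbb F_\vartheta]\ge\frac\rho4.\tag{5.3}$$
Since $0\in\mathbb F_\vartheta$, it also follows that $\phi_n(\mathbb F_\vartheta)\ge\rho/(8\Gamma)$.

### 5.2. Critical parameters. Proof of Theorem 3.

For $y\in[1,\ln n]$ we construct a prior with
$$\Gamma\le e^{2y},\qquad\rho\asymp\varphi_n(\vartheta)y^{\lambda(\vartheta)}.\tag{5.4}$$

If $r\le p$, use the notation of Section 4.2 and take
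$$l=k-1,\qquad M=\lfloor(2^ly)^{1/2}\rfloor,\qquad B=\lfloor2^l/M\rfloor,\qquad a=c_0.$$
Then $M\le N_l$, which gives (5.1). Also $M/B\le2y$ and $\rho\asymp u_lM^{1/p}\asymp\omega_k\asymp\Omega$. So (5.4) follows from (4.2).

If $p=2<r$, take $B=1$, $M=2^l$ and $a=c_0\sqrt n\,2^{-l(\beta+1/2)}$, where $l$ is the smallest level with $2^la^4\le y$. Then (5.1) holds, $a\le1$, and
$$\rho=c_02^{-l\beta}\asymp(\sqrt y/n)^{2\beta/(4\beta+1)}.$$
This is again (5.4).

The choice $y=1$ gives the lower bound in Theorem 1. The choice $y=(\varepsilon/4)\ln n$ gives $\Gamma\le n^{\varepsilon/2}$, and Theorem 3 follows from (5.3). ∎

### 5.3. Sparse parameters.

Choose $\eta\in(0,1)$ so small that $N_l\le2^{l/4}$ for all $(1-\eta)K\le l<K$ and all large $n$. At each of these levels take, independently,
$$M=\lfloor N_l(\ln n)^{-r/2}\rfloor\ge1,\qquad B=\lfloor2^{l/2}\rfloor,\qquad a=c_1\sqrt{\ln n},$$
where $0<c_1\le c_0$. Then (5.1) holds. The cells used at level $l$ have total length at most $2^{-l/4}$, so different levels can be placed on disjoint intervals. The factors (5.2) then multiply, and for $c_1$ small enough
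$$\ln\Gamma\le2n^{c_1^2}\sum_l2^{-l/4}\le1.$$
Finally,
$$\rho^p\asymp(\ln n)^{\frac{p-r}2}\sum_lu_l^pN_l\asymp\omega_K^p\sum_l2^{-(K-l)(p-\tau)/2}\asymp\varphi_n^p(\vartheta),$$
both for $\tau<p$ and for $\tau=p$. Hence $\phi_n(\mathbb F_\vartheta)\ge c\varphi_n(\vartheta)$.

### 5.4. Regular parameters.

This bound is due to [15]. We include a short proof for our classes, using the Hermite expansion from [4].

Let $\sigma_0$ and $\sigma_1$ be the laws of $2\mathsf B/p-1$, where $\mathsf B\sim\mathrm{Bin}(p,1/2)$ is conditioned to be even and odd respectively. Both laws are symmetric and supported on $[-1,1]$. Integration against $\sigma_0-\sigma_1$ is a nonzero multiple of a difference of order $p$. So the moments of the two laws agree up to order $p-1$ and differ at order $p$.

Let $a=c_0\sqrt n\,2^{-l(\beta+1/2)}$, where $l$ is the smallest level with $2^la^{2p}\le c_2$. Then $2^{-l\beta}\asymp\varphi_n(\vartheta)$. Under prior $\iota\in\{0,1\}$, let the variables $z_i/a$ be independent with law $\sigma_\iota$. Condition (5.1) holds.

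The density of one observed coordinate with respect to $\mathcal N(0,1)$ is
$$g_\iota(x)=\int e^{awx-a^2w^2/2}\sigma_\iota(dw)=\sum_{m\ge0}\frac{a^mH_m(x,1)}{m!}\int w^m\sigma_\iota(dw).$$
By symmetry $g_0\ge e^{-a^2/2}$. By the orthogonality of the Hermite polynomials, the $\chi^2$-divergence for one coordinate is at most
$$4e^{a^2/2}\sum_{m\ge p}a^{2m}/m!\le Ca^{2p}.$$
For $c_2$ small enough, the total variation distance between the two mixtures is therefore at most $1/2$.

By the law of large numbers, $2^{l\beta}\|f_z\|_p$ converges in probability to two different constants under the two priors. The method of two fuzzy hypotheses [17, Section 2.7.4] gives $\phi_n(\mathbb F_\vartheta)\ge c2^{-l\beta}$. This completes the proof of Theorem 1. ∎
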